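\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\de}{de}

\title{Instrumental Processes Using Window Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An instrumental process identifies a normalized causal effect from integrated covariances, both in vector-autoregressive time series and in linear Hawkes processes. Mogensen proved this using an explicit formula for the integrated covariance, which is obtained by solving the dynamics of each model. We give a short proof that works directly from the equations defining the models. When summed over a long time window, these equations become a static linear system, up to a negligible boundary term. The classical instrumental variable argument then applies. No moving-average expansion, spectral formula, resolvent kernel, or cluster representation is needed.
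\end{abstract}

\section{Introduction}
\label{sec:intro}

Instrumental variable (IV) methods remove confounding by taking covariances with a variable that is uncorrelated with the error term \citep{wright1928}. In a stochastic process, a lagged value of the instrument need not have this property, and \citet{thams2022} restore it by adjusting for the past. \citet{mogensen2023} instead adds up the covariances over all lags to form a matrix $C$. His main theorem says that, under graphical IV conditions on sets of processes $I$, $A$, and $B$,
\begin{equation}
(I_b-\Phi_{BB})^{-1}\Phi_{BA}=C_{BI}C_{AI}^{-}.
\label{eq:main}
\end{equation}
Here $\Phi$ holds the direct effects accumulated over all lags, $I_b$ is an identity matrix, and $C_{AI}^-$ is a right inverse. The theorem covers VAR($p$)-processes and linear Hawkes processes \citep[Theorems 6 and 9, Subsections 4.2 and 7.1]{mogensen2023}.

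The original proof starts from the \emph{integrated covariance equation}, $C=R\Theta R^\top$, where $R=(I_n-\Phi)^{-1}$ and $\Theta$ is the noise covariance. It then factors blocks of $C$ and transfers inverses between blocks of $C$ and blocks of $R$. Most of the work lies in the starting equation. For time series, it is derived from a moving-average expansion, a companion matrix, and Schur complements. For Hawkes processes, it is quoted from \citet{achab2017} and rests on the second-order theory of these processes, which has been developed using Fourier analysis \citep{hawkes1971}, resolvent kernels \citep{bacry2012}, and family trees \citep{jovanovic2015}. Later frequency-domain IV results for time series likewise start from a formula for the spectral density \citep{reiter2023,reiter2024,reiter2026}. Theorem 10 of \citet{mogensen2023} has a direct proof, but it is restricted to discrete time, and it assumes the independence of instrument and error instead of deriving their orthogonality from the graph. \citet{pennig2026} obtain direct moment equations in a different model class, stochastic differential equations.

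We sum the \emph{process} over time before taking any covariances. The resulting \emph{window sums} satisfy a static linear system in the limit, and \eqref{eq:main} is the ordinary IV formula for that system. For time series, the reduction amounts to counting boundary terms. For Hawkes processes, it takes two applications of the triangle inequality, and the only result we import is the variance of a compensated counting process.

The reduction has a history of its own. Simultaneous equations arise as limits of time-averaged dynamics in \citet{fisher1970} and \citet{gong2017}. Replacing a filter by the sum of its coefficients inside a partial sum is the device of \citet{beveridge1981} and \citet{phillips1992}. The corresponding approximation for Hawkes processes underlies the central limit theorem of \citet{bacry2013}, where it is obtained through the resolvent kernel. \citet{mogensen2022} relates Hawkes processes to static linear models at the level of the matrix $C$. Our contribution is to base the IV theorem on this reduction and to prove the reduction without solving the dynamics.

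Section \ref{sec:ivm} shows the idea in the smallest example. Section \ref{sec:pm} sets up the time series model, and Section \ref{sec:ip} proves the theorem. Section \ref{sec:general} treats nonlinear confounding, and Section \ref{sec:hawkes} supplies the reduction for linear Hawkes processes.

\section{Instrumental Variable Methods}
\label{sec:ivm}

For random vectors indexed by a window length $T$, we write $Y_T\approx Y_T'$ if $\|Y_T-Y_T'\|_2\to0$ as $T\to\infty$, where $\|Y\|_2^2=E(Y^\top Y)$. If $Y_T\approx Y_T'$ and $Z_T\approx Z_T'$, and $Y_T'$ and $Z_T'$ are bounded in $L^2$, then the Cauchy--Schwarz inequality gives
\begin{equation}
\Cov(Y_T,Z_T)-\Cov(Y_T',Z_T')\to0.
\label{eq:cs}
\end{equation}

\begin{exmp}[Classical IV]
\label{ex:classical}
Let $B=\theta A+\eta$, and let $I$ be uncorrelated with $\eta$. Then $\Cov(B,I)=\theta\Cov(A,I)$, which determines $\theta$ whenever $\Cov(A,I)\neq0$.
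\end{exmp}

\begin{exmp}[Time series IV]
\label{ex:ts}
Consider a stable VAR(1)-process with four coordinates, $I,A,B,U$, whose noise terms are mutually uncorrelated. The equation for $A$ is unrestricted, and
\begin{align*}
X_t^I&=\Phi_{II}X_{t-1}^I+\varepsilon_t^I,\qquad
X_t^U=\Phi_{UU}X_{t-1}^U+\varepsilon_t^U,\\
X_t^B&=\Phi_{BA}X_{t-1}^A+\Phi_{BB}X_{t-1}^B+\Phi_{BU}X_{t-1}^U+\varepsilon_t^B.
\end{align*}
Let $S$ and $e$ be the sums of $X_t$ and $\varepsilon_t$ over $t=1,\ldots,T$, divided by $\sqrt T$. Shifting the window by one step changes only two terms of a sum, so
\begin{align*}
(1-\Phi_{II})S^I&\approx e^I,\qquad (1-\Phi_{UU})S^U\approx e^U,\\
(1-\Phi_{BB})S^B&\approx\Phi_{BA}S^A+(\Phi_{BU}S^U+e^B).
\end{align*}
In the limit, $S^I$ is uncorrelated with $\Phi_{BU}S^U+e^B$. We are back in Example \ref{ex:classical}, with $\theta=\Phi_{BA}/(1-\Phi_{BB})$.
\end{exmp}

The general proof follows this example line by line.

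\section{Probabilistic Models}
\label{sec:pm}

The coordinate processes are indexed by $V=\{1,\ldots,n\}$, and those in $O\subseteq V$ are observed. Sets used as superscripts select subvectors, and sets used as subscripts select submatrices. We begin with discrete time and return to point processes in Section \ref{sec:hawkes}.

\subsection{Time Series}
\label{ssec:ts}

A \emph{VAR($p$)-process} is a stationary, square-integrable solution of
\begin{equation}
X_t=\sum_{k=1}^p\Phi_kX_{t-k}+\varepsilon_t,\qquad t\in\mathbb Z,
\label{eq:var}
\end{equation}
where the $\varepsilon_t$ have mean zero and covariance $\Theta$ and are uncorrelated across time. We put
\[
\Phi=\sum_{k=1}^p\Phi_k,\qquad M=I_n-\Phi,
\]
and require $M$ to be invertible, which forces $E(X_t)=0$. This requirement is the case $z=1$ of the usual stability condition, $\det(I_n-\sum_k\Phi_kz^k)\neq0$ for $|z|\leq1$. As in Section 2 of \citet{mogensen2023}, $\Theta$ is diagonal; see also Example \ref{ex:noise}.

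\subsection{Window Sums}
\label{ssec:window}

The \emph{integrated covariance} and the \emph{window sum} are
\[
C=\sum_{k=-\infty}^\infty\Cov(X_0,X_k),\qquad S_T=\frac1{\sqrt T}\sum_{t=1}^TX_t.
\]
By stationarity, $\Cov(S_T,S_T)=T^{-1}\sum_{h=0}^{T-1}\sum_{|k|\leq h}\Cov(X_0,X_k)$. This is an average of partial sums of the series for $C$. Hence
\begin{equation}
C=\lim_{T\to\infty}\Cov(S_T,S_T)
\label{eq:limit}
\end{equation}
in every entry for which $C$ is defined.

\begin{lem}
\label{lem:var}
For a VAR($p$)-process, there are mean-zero random vectors $e_T$ such that
\begin{equation}
MS_T\approx e_T,\qquad \Cov(e_T,e_T)=\Theta.
\label{eq:static}
\end{equation}
\end{lem}

\begin{proof}
Let $e_T=T^{-1/2}\sum_{t=1}^T\varepsilon_t$, and sum \eqref{eq:var} over $t=1,\ldots,T$. The sums $\sum_tX_{t-k}$ and $\sum_tX_t$ differ by at most $2k$ terms, each of norm $\|X_0\|_2$. Therefore $\|MS_T-e_T\|_2=O(T^{-1/2})$.
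\end{proof}

Convergence of the series for $C$ is part of the setting in \citet{mogensen2023}, but our argument does not depend on it. One may equally take \eqref{eq:limit} as the definition of $C$, because $S_T\approx M^{-1}e_T$ and \eqref{eq:cs} show that the limit exists. Its value is $M^{-1}\Theta M^{-\top}$, so the integrated covariance equation comes out as a by-product, which we will not need.

\subsection{Graphical Representation}

The \emph{causal graph} has nodes $V$ and an edge $i\to j$, $i\neq j$, when $(\Phi_k)_{ji}\neq0$ for some $k$. For $K\subseteq V$, the sets $\pa(K)$ and $\de(K)$ consist of $K$ together with its parents and its descendants, respectively. The set $K$ is \emph{exogenous} if no edge enters it from $V\setminus K$.

\section{Instrumental Processes}
\label{sec:ip}

The definition and the theorem in this section are due to \citet{mogensen2023}. The estimand is the \emph{normalized effect} $(I_b-\Phi_{BB})^{-1}\Phi_{BA}$, where $b=|B|$. As in that paper, $M_{BB}=I_b-\Phi_{BB}$ is taken to be invertible so that the estimand is defined.

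\begin{defn}[Instrumental process]
Let $I,A,B\subseteq O$ be disjoint and nonempty. We call $I$ an \emph{instrumental process} for $A\to B$ when
\begin{enumerate}
\item[(i)] $I$ is exogenous,
\item[(ii)] $\de(I)\cap\pa(B)\subseteq A\cup B$,
\item[(iii)] $C_{AI}$ has full row rank.
\end{enumerate}
\end{defn}

\begin{thm}
\label{thm:main}
Let $I$ be an instrumental process for $A\to B$ in a VAR($p$)-process or in a linear Hawkes process. For every right inverse $C_{AI}^-$ of $C_{AI}$,
\[
(I_b-\Phi_{BB})^{-1}\Phi_{BA}=C_{BI}C_{AI}^-.
\]
\end{thm}

\begin{proof}
We use \eqref{eq:limit} and \eqref{eq:static}, which Section \ref{sec:hawkes} establishes in the Hawkes case, and we drop the subscript $T$. If $K$ is exogenous, then $M_{K,V\setminus K}=0$. The invertible matrix $M$ is then block triangular, so $M_{KK}$ is invertible, and the rows $K$ of \eqref{eq:static} give
\[
S^K\approx M_{KK}^{-1}e^K.
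\]
This applies to $K=I$. It also applies to $K=W:=V\setminus\de(I)$, as no edge leaves $\de(I)$. By (ii), the set $P=\pa(B)\setminus(A\cup B)$ is contained in $W$, and the rows $B$ of \eqref{eq:static} read
\[
M_{BB}S^B-\Phi_{BA}S^A\approx\Phi_{BP}S^P+e^B,
\]
where terms indexed by an empty set are omitted. Up to $\approx$, the right-hand side is thus a fixed linear function of $e^{W\cup B}$, and $S^I$ is a fixed linear function of $e^I$. These two vectors are uncorrelated because $W\cup B$ is disjoint from $I$. Taking covariances with $S^I$ and using \eqref{eq:cs} and \eqref{eq:limit}, we get
\begin{equation}
M_{BB}C_{BI}=\Phi_{BA}C_{AI}.
\label{eq:moment}
\end{equation}
Now multiply by $M_{BB}^{-1}$ on the left and by $C_{AI}^-$ on the right.
\end{proof}

The univariate, just identified, and overidentified cases are all included. For time series, the proof needs less than the original assumptions. Stability enters only through the invertibility of $M$, and the condition $\rho(\Phi)<1$ on the spectral radius is not used. Of the diagonality of $\Theta$, we used only $\Theta_{I,V\setminus I}=0$. The original proof also relies on this when it factors $C_{BI}$, and the condition cannot simply be omitted.

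\begin{exmp}[Correlated noise]
\label{ex:noise}
Let $X_t^1=\varepsilon_t^1$, $X_t^2=X_{t-1}^1+\varepsilon_t^2$, and $X_t^3=\theta X_{t-1}^2+\varepsilon_t^3$. Suppose $\Theta_{11}=1$, $\Theta_{21}=0$, and $\Theta_{31}=r$. Process 1 satisfies (i)--(iii) for $2\to3$, but $C_{31}/C_{21}=\theta+r$.
\end{exmp}

\section{Time Series, General Case}
\label{sec:general}

Theorem 10 of \citet{mogensen2023} is a companion result in which only the equation for $B$ is linear. Its original proof, a summation over lags, is already a few lines long, and we do not claim to shorten it. We include the result to show that window sums cover it as well.

Let $(X^I,X^A,X^B,X^U)$ be stationary, with the first three components of mean zero, and let
\begin{equation}
X_t^B=\sum_{k=1}^p\left(\Phi_{k,BA}X_{t-k}^A+\Phi_{k,BB}X_{t-k}^B\right)+g_t,
\qquad g_t=g_B(\ldots,X_{t-2}^U,X_{t-1}^U,\varepsilon_t^B).
\label{eq:general}
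\end{equation}
The matrices $\Phi_{BA}$ and $\Phi_{BB}$ are again the sums of the coefficients over $k$.

\begin{thm}
Suppose that each $X_t^I$ is independent of the pair $(X^U,\varepsilon^B)$, that the series for $C_{AI}$ and $C_{BI}$ converge, and that $I_b-\Phi_{BB}$ is invertible. If $C_{AI}$ has full row rank, then \eqref{eq:main} holds for each of its right inverses.
\end{thm}

\begin{proof}
Summing \eqref{eq:general} over the window gives
\[
M_{BB}S_T^B-\Phi_{BA}S_T^A=T^{-1/2}\Big(\sum_{t=1}^Tg_t+\Delta_T\Big),
\]
where $\Delta_T$ is a sum of boundedly many terms $\pm\Phi_{k,BA}X_u^A$ and $\pm\Phi_{k,BB}X_u^B$. Take covariances with $S_T^I$. Each $g_t$ is integrable by \eqref{eq:general}, and it contributes zero by independence. The covariance of $X_u^A$ or $X_u^B$ with $\sum_{t=1}^TX_t^I$ is a sum of consecutive terms of a convergent series, so it is bounded uniformly in $u$ and $T$. Hence $\Delta_T$ contributes $O(1/T)$. By \eqref{eq:limit}, we obtain \eqref{eq:moment} and thus \eqref{eq:main}.
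\end{proof}

\section{Linear Hawkes Processes}
\label{sec:hawkes}

Let $N=(N^1,\ldots,N^n)^\top$ be a stationary point process on $\mathbb R$ without simultaneous events and with a finite vector $\Lambda$ of mean rates. We write $N(J)$ for the vector of counts in an interval $J$, and $\bar N(J)=N(J)-|J|\Lambda$. We call $N$ a \emph{linear Hawkes process} if its conditional intensity is
\[
\lambda_t=\mu+\int_{(-\infty,t)}\phi(t-u)\,N(du),
\]
where $\mu$ is a positive vector and $\phi$ is a matrix of nonnegative, integrable functions on $(0,\infty)$. In this model,
\[
\Phi=\int_0^\infty\phi(s)\,ds,\qquad M=I_n-\Phi,\qquad\Theta=\operatorname{diag}(\Lambda),
\]
and the causal graph has an edge $i\to j$, $i\neq j$, when $\Phi_{ji}\neq0$. The standing assumption is $\rho(\Phi)<1$. It implies that $M^{-1}=\sum_{k\geq 0}\Phi^k$ exists and has nonnegative entries. Since $0\leq(\Phi_{BB})^k\leq(\Phi^k)_{BB}$ entrywise, $M_{BB}$ is invertible too.

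The definition of $C$ presupposes that the counts are square-integrable. Appendix \ref{app:moments} shows that this is automatic. Let $\kappa$ be the covariance measure of $N$ as a function of the lag, that is, $\Cov(N(J),N(J'))=\int|J\cap(J'-s)|\,\kappa(ds)$ for bounded intervals $J$ and $J'$. The integrated covariance and the window sum are
\[
C=\lim_{h\to\infty}\kappa([-h,h]),\qquad S_T=\frac1{\sqrt T}\,\bar N(0,T].
\]
We have $\Cov(S_T,S_T)=T^{-1}\int_0^T\kappa([-h,h])\,dh$, so \eqref{eq:limit} holds as before.

We use one general fact about counting processes. By the definition of a conditional intensity, $\xi_T=N(0,T]-\int_0^T\lambda_t\,dt$ is a local martingale. A local martingale that starts at zero and has integrable quadratic variation is a square-integrable martingale with $E(\xi_T^i\xi_T^j)=E([\xi^i,\xi^j]_T)$ \citep[Section II.6]{protter2005}. Here $[\xi^i,\xi^j]_T$ counts the common jumps of $N^i$ and $N^j$ in $(0,T]$. It equals $N^i(0,T]$ if $i=j$ and zero otherwise, and so
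\begin{equation}
E(\xi_T)=0,\qquad\Cov(\xi_T,\xi_T)=T\Theta.
\label{eq:mart}
\end{equation}
The next lemma completes the proof of Theorem \ref{thm:main}.

\begin{lem}
\label{lem:hawkes}
A linear Hawkes process satisfies \eqref{eq:static} with $e_T=\xi_T/\sqrt T$.
\end{lem}

\begin{proof}
By Tonelli's theorem, $\int_0^T\lambda_t\,dt=\mu T+\int_0^\infty\phi(s)N(-s,T-s]\,ds$. Adding $\xi_T$ and subtracting means, we find
\begin{equation}
\bar N(0,T]=\xi_T+\int_0^\infty\phi(s)\,\bar N(-s,T-s]\,ds.
\label{eq:counts}
\end{equation}
Let $\sigma_i=\|\bar N^i(0,T]\|_2$. Every window in \eqref{eq:counts} has length $T$, so stationarity, the triangle inequality, and \eqref{eq:mart} give, entrywise,
\begin{equation}
\sigma\leq\sqrt{T\Lambda}+\Phi\sigma,\qquad\text{and hence}\qquad\sigma\leq M^{-1}\sqrt{T\Lambda}.
\label{eq:self}
\end{equation}
Thus there is a constant $c$ such that $\|\bar N(J)\|_2\leq c\sqrt{|J|}$ for all bounded intervals $J$.

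Now subtract $\Phi\bar N(0,T]$ from both sides of \eqref{eq:counts}:
\[
M\bar N(0,T]-\xi_T=\int_0^\infty\phi(s)\left(\bar N(-s,T-s]-\bar N(0,T]\right)ds.
\]
After their overlap is cancelled, the two windows on the right leave two intervals of length $\min(s,T)$. With $\|\phi(s)\|$ denoting the operator norm, the triangle inequality gives
\[
\|MS_T-e_T\|_2\leq2c\int_0^\infty\|\phi(s)\|\sqrt{\min(s/T,1)}\,ds,
\]
which tends to zero by dominated convergence. Finally, $\Cov(e_T,e_T)=\Theta$ by \eqref{eq:mart}.
\end{proof}

\section{Conclusion}

Identification by an instrumental process is classical IV identification applied to sums over a long window. This also explains the form of the estimand. A long window cannot tell one lag from another, so only the accumulated coefficients $\Phi$ remain. For the same reason, it cannot tell $B$ from its own past, so the self-effects move to the left-hand side and produce the factor $(I_b-\Phi_{BB})^{-1}$.

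The dynamics enter the proof of Theorem \ref{thm:main} only through \eqref{eq:static}. Extending the theorem to another class of stationary processes therefore comes down to bounding a boundary term, as in Lemmas \ref{lem:var} and \ref{lem:hawkes}.

\appendix

\section{Second Moments, Linear Hawkes Processes}
\label{app:moments}

Solving the first inequality in \eqref{eq:self} for $\sigma$ requires $\sigma$ to be finite. We check that this follows from the finiteness of $\Lambda$, using a truncated norm familiar from interpolation between $L^1$ and $L^2$. For an integrable random variable $Y$ and $m>0$, let
\[
\|Y\|_{(m)}=\sup\{E(YZ):\ \|Z\|_2\leq1,\ |Z|\leq m\}\leq\min\{mE|Y|,\ \|Y\|_2\}.
\]
This quantity depends only on the law of $Y$, since $Z$ may be replaced by $E(Z\mid Y)$. It increases to $\|Y\|_2\in[0,\infty]$ as $m\to\infty$, as one sees by taking $Z$ proportional to $Y\mathbf 1_{\{|Y|\leq r\}}$ with $r$ large.

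Equations \eqref{eq:mart} and \eqref{eq:counts} use only first moments of $N$. Multiply a row of \eqref{eq:counts} by $Z$, take expectations using Fubini's theorem, and take the supremum over $Z$. This gives the first inequality in \eqref{eq:self} for the finite vector with entries $\|\bar N^i(0,T]\|_{(m)}$. That vector is therefore at most $M^{-1}\sqrt{T\Lambda}$, and letting $m\to\infty$ gives the same bound for $\sigma$.

\end{document}
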